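# A bounded number of voltage snapshots identifies most of a linearized radial distribution network

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many snapshots of the bus voltage magnitudes are needed to identify the topology of a distribution grid with unknown impedances and demands. We use the linearized model with a uniform inductance/resistance ratio. Every bus is metered, and degrees, impedances and demand variances lie within known bounds. Demands are independent across buses and snapshots, sub-Gaussian, and have bounded densities. Measurement noise is small. For a radial grid with $\ell$ leaves, we give an algorithm that, from $N\ge N_0$ snapshots, misidentifies the neighbors of at most $C\ell e^{-cN}$ buses in expectation. None of the constants depends on the number of buses. For Gaussian demands, a lower bound of the same form holds for every such grid. Hence any fixed fraction of the topology, short of all of it, is obtained from a bounded number of snapshots, and exact recovery takes $\Theta(\log(2\ell))$ snapshots however long the feeder is. A bounded number of snapshots also identifies most of a triangle-free meshed grid whose volume growth exponent is below four. This fails for exponent four.

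## I. INTRODUCTION

Distribution grids are reconfigured in order to relieve congestion, isolate faults, and accommodate distributed generation. The devices that control them need the current topology, and often have nothing but voltage readings from which to infer it. Bolognani, Bof, Michelotti, Muraro and Schenato [1] showed that this is possible. In a linearized model, the concentration matrix of the voltage magnitudes is a weighted square of the grid Laplacian, and its negative entries are the lines. They measured by simulation how many snapshots their method needs, and left the formal analysis open. This number decides how soon after a reconfiguration the new topology can be known.

A large literature has followed (see [2] for a survey). For a grid with $n$ buses, two kinds of guarantees are available:

- **methods designed for radial grids** - the spanning tree algorithm in [3], which also allows nonuniform lines, is proved to succeed with order $d^4n^2\log n$ snapshots on a feeder of depth $d$;
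- **methods for sparse graphical models** - order $\log n$ snapshots suffice for bounded degrees, either with known demand covariance and an incoherence condition [4], or with Gaussian estimators that tolerate poor conditioning [5] (see also [6]).

The order $\log n$ is usually regarded as final. It is necessary for general Gaussian graphical models [7], and in standard classes of Ising models it remains necessary when a constant fraction of wrong edges is accepted [8]. The number of operating points needed when current phasors are also recorded is studied in [9].

We show that this barrier does not apply to distribution grids. Our results hold in the model of [1], under the boundedness and independence assumptions of Section III.

1) On a radial grid with $\ell$ leaves, the expected number of buses with wrongly identified neighbors is at most $C\ell e^{-cN}$, with constants independent of $n$ (Theorem 8).

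2) For Gaussian demands, this is optimal up to the constants on every radial grid, even if the grid is known up to the labels of its buses (Theorem 9).

3) A per-bus error probability $Ce^{-cN}$ is also attainable on triangle-free meshed grids in which balls of radius $\rho$ contain $O(\rho^D)$ buses, with $D<4$ (Theorem 11). It is not attainable for $D=4$ (Proposition 12).

To our knowledge, these are the first guarantees for voltage-only identification in which the number of snapshots does not grow with the grid.

The reason lies in the squared Laplacian found in [1]. It makes the voltage covariance very ill conditioned, which is normally an obstacle. However, it also means that only polynomially many groups of buses come close to satisfying a nodal balance equation at a given bus. A bounded number of snapshots is enough to reject all the other groups at once.

Sections II and III contain the notation and the model. Section IV derives the algorithm, Section V analyzes it on radial grids, and Section VI treats meshed grids.

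## II. MATHEMATICAL PRELIMINARIES AND NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph, with $\mathcal V=\{0,\dots,n\}$ and $n\ge2$. We write $\mathcal N(h)$ for the neighbors of $h$, $d(h,k)$ for the hop distance, and $\mathcal B(h,\rho)$ for the ball of radius $\rho$. The all-ones vector is $\mathbf 1$, the $k$-th unit vector is $\mathbf 1_k$, and $|\cdot|$ is the Euclidean norm.

Each edge has a length $r_e>0$, and $L$ is the Laplacian with weights $1/r_e$. As in [1], $X$ is the symmetric matrix such that
$$X\mathbf 1_0=0,\qquad XL=I-\mathbf 1\mathbf 1_0^T .$$
A vector $w$ is *balanced* if $\mathbf 1^Tw=0$. Its *potential* $\varphi=Xw$ is then the solution of $L\varphi=w$, $\varphi_0=0$.

We call $\mathcal G$ *radial* if it is a tree in which node 0, the root, has degree one. In this case $\pi(k)$ is the parent of $k$, $r_k$ is the length of the edge to the parent, $\mathcal T_k$ is the subtree rooted at $k$, and $n_k$ is its size. For every vector $w$,
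$$(Xw)_k-(Xw)_{\pi(k)}=r_k\sum_{j\in\mathcal T_k}w_j .\tag{1}$$
We denote by $\ell$ the number of leaves other than the root, and by $m_h$ the distance from $h$ to the nearest node whose degree is not two. Note that $n_h\ge1+m_h$ for $h\neq0$. The tree consists of at most $2\ell-1$ paths joining nodes of degree other than two, so
$$\sum_h(1+m_h)^{-2}\le7\ell .\tag{2}$$

Besides Bernstein's inequality and the usual net bounds [10], we use two known facts.

- If independent real variables have densities bounded by $\kappa$, then their linear combination with coefficient vector $\varphi$ has density bounded by $\sqrt2\kappa/|\varphi|$ [11, Theorem 1.2].
- If every fixed guess of a random object succeeds with probability at most $P$, then a guess based on data succeeds with probability at most $(\mathcal I+\log2)/\log(1/P)$, where $\mathcal I$ is the mutual information between object and data (Fano's inequality, see [12]).

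The positive constants $C,c$ may change from line to line. Unless stated otherwise, they and the thresholds $N_0,\varepsilon_0$ depend only on the bounds $\kappa,\Delta$ introduced below, and on $D$ in Section VI.

## III. GRID MODEL

Nodes are buses, edges are lines, and node 0 is the point of common coupling.

*Assumption 1:* All line impedances have the same angle $\vartheta$. Their magnitudes satisfy $1\le r_e\le\kappa$, and all degrees are at most $\Delta$.

By [1, Lemma 4], the voltage magnitudes are then, to first order, a constant plus $Xp$. Here $p_k$ is the active injection at $k$ times $\cos\vartheta$, plus the reactive injection times $\sin\vartheta$, divided by the nominal voltage. We take this approximation as our model. The data are $N$ snapshots
$$y(t)=y_0(t)\mathbf 1+X\big(p(t)+\zeta(t)\big),\qquad t=1,\dots,N,\tag{3}$$
where the reading $y_0(t)$ at node 0 is arbitrary and $\zeta(t)$ is a disturbance.

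*Assumption 2:* The variables $p_k(t)$, $k\ne0$, and the vectors $\zeta(t)$ are mutually independent. Each $p_k(t)$ has variance at least 1 and density at most $\kappa$. For some $\varepsilon\le1$, all scalars $\lambda$, and all vectors $u$,
$$\mathbb E\,e^{\lambda p_k(t)}\le e^{\kappa\lambda^2/2},\qquad \mathbb E\,e^{u^T\zeta(t)}\le e^{\varepsilon^2|u|^2/2}.$$

The lower bounds equal to 1 fix the units. The distributions may change with $t$. Constant nonzero means can be removed by differencing disjoint pairs of snapshots, at the cost of doubling $N$ and enlarging $\kappa$.

The disturbance covers weakly correlated demand components. It also covers meter noise, because an error vector $e$ equals $e_0\mathbf 1+X(Le)$ and $\|L\|\le2\Delta$.

Let $\sigma_k\in[1,\kappa]$ be the time average of the variance of $p_k(t)$. Set $\sigma_0=0$ and $\Sigma=\operatorname{diag}(\sigma_k)$. For a balanced $w$ with potential $\varphi$, define
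$$Q(w)=\sum_k\sigma_k\varphi_k^2,\qquad \hat Q(w)=\frac1N\sum_{t=1}^N\big(w^Ty(t)\big)^2 .$$
Since $w=L\varphi$, we have
$$Q(w)\ge|\varphi|^2\ge\frac{|w|^2}{4\Delta^2}.\tag{4}$$
The *distortion* $\Gamma(H)$ of a space $H$ of balanced vectors is the supremum of $\max\{\hat Q/Q,\,Q/\hat Q\}$ over its nonzero elements. The distortion of a set of nodes is that of the balanced vectors supported on it.

*Lemma 3:* Let $\dim H\le d$ and $N\ge4d$. The following hold, with constants that also depend on $d$ and, in (a), on $\eta$.

(a) If $0<\eta\le1$ and $\varepsilon^2\le\eta/4$, then $\mathbb P[\Gamma(H)\ge1+\eta]\le Ce^{-cN}$.

(b) For every $x>0$, $\mathbb P[\Gamma(H)\ge x]\le(C/x)^{N/4}$.

*Proof:* Let $Q(w)=1$, so that $1/\kappa\le|\varphi|^2\le1$. The variables $z_t=w^Ty(t)=\varphi^T(p(t)+\zeta(t))$ are independent and uniformly sub-Gaussian, and $1\le\mathbb E\hat Q(w)\le1+\varepsilon^2$. Bernstein's inequality on a $1/4$-net of the sphere $\{w\in H:Q(w)=1\}$ gives
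$$\mathbb P\Big[\sup_{Q(w)=1}|\hat Q(w)-\mathbb E\hat Q(w)|\ge x\Big]\le2\cdot9^de^{-cN\min\{x,x^2\}} .$$
Taking $x=\eta/4$ proves (a).

In (b) we may assume that $x$ exceeds a large constant. The last display then shows that $\hat Q<xQ$ on $H\setminus\{0\}$, except with probability $2\cdot9^de^{-cNx}\le(C/x)^{N/4}$. Suppose that this holds, and that $\hat Q(w)\le1/x$ at some point of the sphere. Then $\hat Q\le4/x$ at some point of a fixed $1/x$-net, which has at most $(3x)^d$ points.

At each net point, the $z_t$ are independent with densities at most $\sqrt2\kappa^{3/2}$. The volume of a ball of radius $\sqrt{4N/x}$ therefore gives $\mathbb P[\hat Q\le4/x]\le(C/x)^{N/2}$. A union bound and $d\le N/4$ conclude the proof. ∎

Part (b) says that a large distortion is polynomially unlikely, with an exponent proportional to $N$. We will set it against a polynomial count of competing explanations.

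## IV. IDENTIFICATION ALGORITHM

Let $a=1/(2\Delta\kappa^2)$. A *stencil* at a bus $h\ne0$ is a vector $w=\mathbf 1_h-\alpha$, where $\alpha$ is a probability vector on $\mathcal V\setminus\{h\}$ with at most $\Delta$ nonzero entries, each at least $a$. We call the support $A$ of $\alpha$ the *support* of the stencil. Thus $\hat Q(w)$ measures how well the record of bus $h$ is reproduced by an average of a few other records.

In this section and the next, the grid is radial and Assumptions 1 and 2 hold. We write $W_k=\sum_{j\in\mathcal T_k}\sigma_j\ge n_k$.

*Proposition 4:* At every $h\ne0$ there is a stencil $w^*$ with support $\mathcal N(h)$ and $Q(w^*)\le\kappa^3$. Every stencil $w$ at $h$ with a different support satisfies
$$Q(w)\ge Q(w^*)+\gamma,\qquad \gamma=\frac{a^2}{4\Delta^2}.$$

*Proof:* For $f>0$ put $\mu=\sigma_hf/L_{hh}$. Define $\varphi_h=f$, $\varphi=0$ outside $\mathcal T_h$, and $\varphi=-\mu/(r_kW_k)$ on $\mathcal T_k$ for each child $k$ of $h$. Outside $h$, the vector $-L\varphi$ has only the entries
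$$\alpha^*_{\pi(h)}=\frac f{r_h},\qquad \alpha^*_k=\frac1{r_k}\Big(f+\frac{\mu}{r_kW_k}\Big).$$
Choose $f$ so that they sum to one. Since $L_{hh}r_k\ge1$, they all lie in $[f/\kappa,\,2\kappa f]$. Hence $f\ge1/(2\kappa\Delta)$, and each entry is at least $a$. So $w^*=L\varphi=\mathbf 1_h-\alpha^*$ is a stencil with potential $\varphi$.

Let $u=X\Sigma\varphi$. By (1), $u_k-u_h=-\mu$ for each child $k$, and $u$ decreases further down $\mathcal T_k$. Moreover,
$$\sum_{j\in\mathcal T_h}\sigma_j\varphi_j=\mu L_{hh}-\sum_k\frac{\mu}{r_k}=\frac\mu{r_h},$$
so $u_h-u_{\pi(h)}=\mu$. Outside $\mathcal T_h$, the vector $u$ increases along the path from the root to $\pi(h)$, and is constant on the branches leaving that path. We conclude that $u_j\le u_h-\mu$ for all $j\ne h$, with equality on $\mathcal N(h)$.

It follows that $Q(w^*)=u^Tw^*=\mu\le\kappa^3$, because $f\le r_h\le\kappa$ and $L_{hh}\ge1/\kappa$. For $w=\mathbf 1_h-\alpha$,
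$$Q(w)=Q(w^*)+2u^T(\alpha^*-\alpha)+Q(\alpha^*-\alpha)\ge Q(w^*)+Q(\alpha^*-\alpha).$$
If the supports differ, then $|\alpha^*-\alpha|\ge a$, and (4) applies. ∎

The next lemma is the source of the independence from $n$. A ball of radius $\rho$ in a tree can contain exponentially many buses, but only polynomially many can take part in a good stencil.

*Lemma 5:* Let $\tau\ge1$ and $s=4\tau/a^2$. The supports of all stencils at $h$ with $Q(w)\le\tau$ lie in one subset of $\mathcal B(h,s)$ with at most $C\tau^2$ elements.

*Proof:* Let $w$ be such a stencil, with potential $\varphi$ and support $A$, and let $i\in A$. Orient all edges away from $h$. The *branch* of an edge is the set of nodes beyond it. The current on an edge is the mass of $\alpha$ in its branch. Hence $\varphi$ drops by at least $a$ on every edge of the path from $h$ to $i$, and it is constant across and within every branch that misses $A$.

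Call a node *charged* if $|\varphi_k|\ge a/2$. By (4), there are at most $s$ charged nodes. At most one node of the path is not charged, so the path has at most $s$ edges.

Call a branch, and its edge, *big* if the branch has more than $s$ nodes. Consider a big branch that leaves the path at a node $z\neq i$. Either it contains a point of $A\setminus\{i\}$, or $\varphi$ equals $\varphi_z$ on it, in which case $z$ is not charged. These branches are disjoint. So big branches leave the path at no more than $\Delta$ nodes.

The path begins with big edges, and then either stops or enters a branch with at most $s$ nodes. Its initial part is determined by its length and by the choices made at the nodes where several big edges are available. There are at most $\Delta$ such nodes, which leaves at most $(s+1)\Delta^\Delta$ possibilities. Each of them leaves at most $1+\Delta s$ possibilities for $i$. ∎

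*Lemma 6:* Let $\mathcal F_h(\tau)$ be the event that some stencil at $h$ has $Q(w)\ge\tau$ and $\hat Q(w)\le\sqrt{Q(w)}$. For $N\ge N_0$ and $\tau\ge1$,
$$\mathbb P[\mathcal F_h(\tau)]\le(C/\tau)^{N/16}.$$

*Proof:* By Lemma 5, there is a constant $M\ge1$ such that the stencils with $Q\le x$ have at most $(Cx)^M$ supports, for all $x\ge1$. Suppose that a stencil with support $A$ witnesses the event, and that $2^j\tau\le Q(w)<2^{j+1}\tau$. Then $A\cup\{h\}$ has distortion at least $\sqrt{2^j\tau}$. By Lemma 3(b), for $N\ge16\max\{M,\Delta\}$, the probability is at most
$$\sum_{j\ge0}(C2^j\tau)^M\Big(\frac C{2^j\tau}\Big)^{N/8}\le\Big(\frac C\tau\Big)^{N/16}.\qquad∎$$

Outside $\mathcal F_h(\tau)$, every stencil at $h$ with $\hat Q<\sqrt\tau$ has $Q<\tau$.

One difficulty remains. On a long unbranched section, a stencil that skips a bus is almost as good as the true one, and it can win at some of the many buses of the section. The skipped bus can be detected, because its record lies almost on the segment between the two records that surround it.

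Let $b=1/(3\kappa)$, and let $\theta>0$ be the constant fixed in Lemma 7. We say that a pair $\{h,i\}$ is *blocked* if, for some third node $j$ and some $\beta\in[b,1-b]$,
$$\hat Q\big(\mathbf 1_j-\beta\mathbf 1_i-(1-\beta)\mathbf 1_h\big)\le\theta\sqrt{\hat Q(\mathbf 1_i-\mathbf 1_h)} .\tag{5}$$

**Algorithm 1**

1) *Determine the blocked pairs.*

2) *For each $h\ne0$, minimize $\hat Q$ over the stencils at $h$ whose support contains no node $i$ such that $\{h,i\}$ is blocked.*

3) *Let $\hat{\mathcal N}(h)$ be the support of a minimizer, or the empty set if no stencil is admissible.*

The first step takes $O(n^3N)$ operations. The second solves $O(n^{\Delta+1})$ convex quadratic programs in at most $\Delta$ variables. The only prior information used is $\kappa$ and $\Delta$, in the units fixed above.

Reproducing each record from a few others is the idea behind locally linear embedding [13], the graph fitting method of [14], and sign-constrained estimation of concentration matrices [15]. Test (5) resembles the empty-region tests used in curve reconstruction [16]. What is specific to the grid is that the optimal stencil has exactly the right support, and that its competitors are so few.

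## V. PERFORMANCE ON RADIAL GRIDS

For any estimator, let $\mathrm{Err}$ be the number of buses $h\ne0$ with $\hat{\mathcal N}(h)\ne\mathcal N(h)$. The topology is recovered exactly when $\mathrm{Err}=0$.

*Lemma 7:* There is $\theta>0$ such that, for $N\ge N_0$, the line $\{k,\pi(k)\}$ is blocked with probability at most $Ce^{-cN}n_k^{-2}$.

*Proof:* Write $\pi=\pi(k)$ and $w=\mathbf 1_j-\beta\mathbf 1_k-(1-\beta)\mathbf 1_\pi$, with $j\notin\{k,\pi\}$ and $\beta\in[b,1-b]$. If $j\in\mathcal T_k$, then (1) shows that the potential of $w$ is zero at $\pi$ and at least $b$ on $\mathcal T_k$. Otherwise it is nonpositive at $\pi$ and at most $-b$ on $\mathcal T_k$. In both cases $Q(w)\ge b^2W_k$.

Since $Q(\mathbf 1_k-\mathbf 1_\pi)=r_k^2W_k$, it follows that
$$Q(\mathbf 1_k-\mathbf 1_\pi)\le CQ(w),\qquad Q(\mathbf 1_k-\mathbf 1_j)\le CQ(w).$$
The second bound uses $\mathbf 1_k-\mathbf 1_j=(1-\beta)(\mathbf 1_k-\mathbf 1_\pi)-w$.

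Suppose that $w$ blocks the line, and that $2^qb^2W_k\le Q(w)<2^{q+1}b^2W_k$ for an integer $q\ge0$. The vector $\mathbf 1_k-\mathbf 1_j$ is a stencil at $k$. By Lemma 5, $j$ therefore belongs to a fixed set of at most $C(2^qW_k)^2$ nodes. If $\Gamma$ is the distortion of $\{j,k,\pi\}$, then (5) gives
$$Q(w)/\Gamma\le\theta\sqrt{C\,\Gamma\,Q(w)},$$
and so $\Gamma^3\ge2^qW_k/(C\theta^2)$. By Lemma 3(b), the probability of blocking is at most
$$\sum_{q\ge0}C(2^qW_k)^2\Big(\frac{C\theta^2}{2^qW_k}\Big)^{N/12},$$
where $C$ does not depend on $\theta$. Choose $C\theta^2\le1/2$ and $N\ge48$. The sum is then at most $C2^{-N/12}W_k^{-2}$. ∎

*Theorem 8:* Consider a radial grid that satisfies Assumptions 1 and 2 with $\varepsilon\le\varepsilon_0$. For $N\ge N_0$, Algorithm 1 satisfies
$$\mathbb P\big[\hat{\mathcal N}(h)\ne\mathcal N(h)\big]\le\frac{Ce^{-cN}}{(1+m_h)^2}\quad(h\ne0),\qquad\quad\mathbb E\,\mathrm{Err}\le C\ell e^{-cN}.$$
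In particular, for $\delta\le1/4$, the topology is recovered exactly with probability at least $1-\delta$ whenever $N\ge C\log(\ell/\delta)$.

*Proof:* The second bound follows from the first and (2), and the last claim follows from Markov's inequality. We prove the first bound.

If $k$ is $h$ or a child of $h$, then $n_k\ge(1+m_h)/2$. By Lemma 7, some line at $h$ is blocked with probability at most $Ce^{-cN}(1+m_h)^{-2}$. We exclude this event, so that $w^*$ is admissible.

*A bound for every bus.* Fix a constant $\tau_0>4\kappa^6$ so large that Lemma 6 gives $\mathbb P[\mathcal F_h(\tau_0)]\le2^{-N/16}$. Fix $\eta\le1$ with $(1+\eta)^2\le1+\gamma/\kappa^3$, and set $\varepsilon_0^2=\eta/4$.

By Lemma 5, the stencils with $Q<\tau_0$ have at most $C$ supports $A$. By Lemma 3(a), except with probability $Ce^{-cN}$, all the corresponding sets $A\cup\{h\}$ have distortion below $1+\eta$, and $\mathcal F_h(\tau_0)$ does not occur. Then
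$$\hat Q(w^*)<(1+\eta)Q(w^*)\le2\kappa^3<\sqrt{\tau_0},$$
so the minimizer has $Q<\tau_0$. By Proposition 4, any such stencil with a wrong support has
$$\hat Q>\frac{Q(w^*)+\gamma}{1+\eta}\ge(1+\eta)Q(w^*)>\hat Q(w^*).$$
The minimizer therefore has support $\mathcal N(h)$. This proves the bound whenever $m_h$ is below any fixed constant $m_0$.

*A bound for buses far from junctions and ends.* Let $m=m_h\ge m_0$. Put $\tau=m^{1/12}$ and $s=4\tau/a^2$, with $m_0$ so large that $s\le m/2$. Every node $k\in\mathcal B(h,s)$ then has degree two and $n_k\ge m/2$.

Take $i$ with $2\le q=d(h,i)\le s$. Let $j$ be the node between $h$ and $i$ at distance $\lfloor q/2\rfloor$ from $h$. Let $\beta$ be the total length of the edges from $h$ to $j$, divided by the total length from $h$ to $i$. Then $\beta\in[b,1-b]$.

The potential of $w=\mathbf 1_j-\beta\mathbf 1_i-(1-\beta)\mathbf 1_h$ takes the same value at $h$ and at $i$, by the choice of $\beta$. It therefore vanishes except at the nodes strictly between them, where it is at most $\kappa q$. Hence
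$$Q(w)\le\kappa^3q^3\le Cm^{1/4},\qquad\text{while}\qquad Q(\mathbf 1_i-\mathbf 1_h)\ge m/2 .$$
Thus (5) holds, and $\{h,i\}$ is blocked, whenever the distortion of $\{h,i,j\}$ is below $cm^{1/6}$.

We now exclude three events:

- $\mathcal F_h(\tau)$ occurs;
- $\hat Q(w^*)\ge\sqrt\tau$;
- one of these pairs $\{h,i\}$, of which there are at most $2s$, is not blocked.

By Lemmas 6 and 3(b), their total probability is at most
$$(C/\tau)^{N/16}+(C/\sqrt\tau)^{N/4}+2s\,(Cm^{-1/6})^{N/4}\le(C/m)^{N/192}.$$
For $m_0$ and $N_0$ large enough, this is at most $Ce^{-cN}m^{-2}$.

Outside these events, the minimizer has $Q<\tau$. Its support lies in $\mathcal B(h,s)$ by Lemma 5, and hence in $\mathcal N(h)$, because the other pairs are blocked. A stencil supported on a single neighbor has $Q\ge m\ge\tau$. So the support consists of both neighbors of $h$. ∎

The dependence on $\ell$ and $N$ cannot be improved, beyond the constants, on any grid. The proof uses Assouad's method (see [17]).

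*Theorem 9:* Fix a radial grid that satisfies Assumption 1. Let the $p_k(t)$ be independent centered Gaussian variables with variances $\sigma_k\in[1,\kappa]$, and let $\zeta=0$, $y_0=0$. Consider any estimator, even one that knows the grid and the variances up to a relabeling of the buses $1,\dots,n$.

(a) For every $N\ge1$, there is a relabeling under which
$$\mathbb E\,\mathrm{Err}\ge e^{-CN}\sum_{k\ne0}n_k^{-N/2}\ge\ell e^{-CN}.$$

(b) If the estimator is exact with probability at least $1-\delta\ge3/4$ under every relabeling, then $N\ge c\log(\ell/\delta)$.

*Proof:* Let $k$ have parent $h\ne0$. Regard each $p_j$ as a vector in $\mathbb R^N$, and put $F=\sum_{j\in\mathcal T_k}p_j$. By (1), $y_k-y_h=r_kF$. Exchanging the records of $h$ and $k$ therefore replaces each $p_j$ by $p_j+u_jF$, where $u=r_kL(\mathbf 1_h-\mathbf 1_k)$.

This map is a volume-preserving involution, since it is conjugate to a permutation. The logarithm of the ratio between the Gaussian densities at the image and at the original point is
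$$Z=-\sum_{j\ne0}\frac{2u_jp_j^TF+u_j^2|F|^2}{2\sigma_j}.$$
The vector $u$ has at most $2\Delta$ nonzero entries, all bounded by $C$. Also, $\mathbb E[|p_j|^2\mid F]\le\kappa N+|F|^2$. Hence
$$\mathbb E\big[\,|Z|\;\big|\;F\big]\le C(N+|F|^2).\tag{6}$$

The overlap of the laws of the original and the exchanged data, that is, the integral of the smaller density, equals $\mathbb E\min\{1,e^Z\}$. By Jensen's inequality and (6), it is at least
$$e^{-CN}\,\mathbb P[|F|^2\le N]\ge e^{-CN}n_k^{-N/2}.\tag{7}$$
In the last step we integrated the density of $F\sim\mathrm{Normal}(0,W_kI)$ over $[-1,1]^N$, and used $W_k\le\kappa n_k$.

(a) The edges of the tree can be split into $\Delta$ matchings, and the edge at the root has the smallest weight $n_k^{-N/2}$. So there is a matching $\mathcal M$, avoiding the root, that carries at least a fraction $1/(2\Delta)$ of the total weight. Exchange the two labels of each edge of $\mathcal M$ independently with probability $1/2$.

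Consider the edge $\{k,h\}\in\mathcal M$, with $h=\pi(k)$. Let $J$ consist of $\pi(h)$ and of its partner in $\mathcal M$, if it has one. Whatever happens on the other edges, the bus labeled $h$ has a neighbor with label in $J$ exactly when $k$ and $h$ are not exchanged. A correct $\hat{\mathcal N}(h)$ thus decides between two hypotheses whose overlap is bounded below by (7). Its error probability is at least half of that overlap. Summing over $\mathcal M$ bounds the average of $\mathbb E\,\mathrm{Err}$ over the relabelings, and proves (a).

(b) Exchanging one leaf $k$ with its parent gives $\ell$ labeled trees, distinct from each other and from the original. Under the original labeling, one of them is returned with probability at most $\delta/\ell$. Under its own labeling, it is returned with probability at least $1-\delta$. The Kullback–Leibler divergence of the second law from the first is therefore at least
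$$(1-\delta)\log(\ell/\delta)-\log2\ge\tfrac14\log(\ell/\delta).$$
This divergence equals $-\mathbb EZ$. Since $F=p_k$ for a leaf, it is at most $CN$ by (6). ∎

For a single line of $n$ buses, Theorem 8 gives exact recovery with probability $0.99$ from a number of snapshots that does not depend on $n$. Theorem 9(a) shows that one snapshot leaves at least order $\sqrt n$ errors in expectation, and that two leave at least order $\log n$. This is the recurrence of random walks in dimensions one and two: the power flow along the line is a random walk in $\mathbb R^N$, and adjacent buses can be confused whenever it returns near zero.

## VI. MESHED GRIDS

We now drop radiality, and bound the growth of the graph instead.

*Assumption 10:* The graph has no triangles, and $\mathcal B(h,\rho)$ has at most $\kappa\rho^D$ nodes for all $h$ and all $\rho\ge1$, where $1\le D<4$.

The growth bound holds with $D=2$ for grids laid out in the plane with lines of bounded length and a bounded density of buses.

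Proposition 4 is no longer available. We use stencils only to find a short list of candidates, and then apply the sign rule of [1, Proposition 7]. That rule was extended to triangle-free grids in [18].

**Algorithm 2**

1) *For each $h\ne0$, let $S(h)$ be the union of the supports of the stencils at $h$ with $\hat Q\le2\kappa^3$.*

2) *Let $U$ consist of the nonzero nodes in $\{h\}$, in $S(h)$, and in the sets $S(j)$, $j\in S(h)\setminus\{0\}$. Invert the empirical second moment matrix of $(y_i-y_0)_{i\in U}$. Call row $h$ of the inverse $(\hat K_{hi})_{i\in U}$, and put $\hat K_{h0}=-\sum_{i\in U}\hat K_{hi}$.*

3) *Return $\hat{\mathcal N}(h)=\{i\in U\cup\{0\}:i\ne h,\ \hat K_{hi}<-\kappa^{-3}/2\}$, or the empty set if the matrix is singular.*

*Theorem 11:* Under Assumptions 1, 2 and 10, with $\varepsilon\le\varepsilon_0$ and $N\ge N_0$, Algorithm 2 satisfies
$$\mathbb P\big[\hat{\mathcal N}(h)\ne\mathcal N(h)\big]\le Ce^{-cN}\qquad\text{for every }h\ne0 .$$

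*Proof:* We first replace Lemma 5. Let $w$ be a stencil at $h$ with potential $\varphi$ and $Q(w)\le\tau$, where $\tau\ge1$. Let $i$ be in its support $A$, and put $\rho=d(h,i)$. We claim that
$$\rho^{4-D}\le C\tau.\tag{8}$$

We may assume that $q=\lfloor\rho/(3\Delta)\rfloor\ge1$. One of the $\Delta$ open intervals $(3qj,3q(j+1))$, $0\le j<\Delta$, contains none of the distances from $h$ to the points of $A$. Call it $(z,z+3q)$.

Define two piecewise linear functions of $d(h,\cdot)$. The function $\chi$ is zero outside $(z,z+3q)$, equals one on $[z+q,z+2q]$, and is linear in between. The function $f$ is zero up to $z+q$, grows with slope one up to $z+2q$, and equals $q$ afterwards.

Write $\nabla$ for the difference across an edge $e=\{x,x'\}$. Since $L\varphi=0$ wherever $\chi\ne0$, we have $(\chi^2\varphi)^TL\varphi=0$, with products taken entrywise. Expanding this identity gives the discrete Caccioppoli inequality
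$$\sum_e\frac{(\nabla(\chi\varphi))^2}{r_e}=\sum_e\frac{\varphi_x\varphi_{x'}(\nabla\chi)^2}{r_e}\le\frac{\Delta\tau}{q^2}.$$
On the other hand, $f^TL\varphi=f^Tw\le-aq$. There are at most $\Delta\kappa\rho^D$ edges with $\nabla f\ne0$, and $\chi=1$ at both their ends. The Cauchy–Schwarz inequality gives
$$a^2q^2\le\Delta\kappa\rho^D\cdot\frac{\Delta\tau}{q^2}.$$
Since $q\ge\rho/(6\Delta)$, this proves (8).

By (8) and the growth bound, the stencils with $Q\le\tau$ have at most $(C\tau)^M$ supports, for a constant $M$. This is all that the proof of Lemma 6 uses, so that lemma holds here too.

For $j\ne0$, the vector $L\mathbf 1_j/L_{jj}$ is a stencil at $j$ with support $\mathcal N(j)$. Its potential is $\mathbf 1_j/L_{jj}$, so it has $Q\le\kappa^3$. Choose $\tau_0$ as in the proof of Theorem 8. Lemmas 3(a) and 6, together with (8), give a constant $R$ such that
$$\mathcal N(j)\subseteq S(j)\subseteq\mathcal B(j,R),$$
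except with probability $Ce^{-cN}$. We require this for all nonzero $j\in\mathcal B(h,R)$. We also require that $\mathcal B(h,2R)\cup\{0\}$, a set of bounded size, have distortion below $1+\eta$, for a constant $\eta$ to be chosen. For $\varepsilon_0$ small enough, all these conditions hold except with probability $Ce^{-cN}$.

Let $\Lambda=X\Sigma X$ and $K=L\Sigma^\dagger L$. These matrices are inverse to each other on the nonzero nodes, and $K\mathbf 1=0$ [1]. The set $U$ contains every $i\ne0$ with $K_{hi}\ne0$. By the Schur complement formula, row $h$ of $(\Lambda_{UU})^{-1}$ is therefore $(K_{hi})_{i\in U}$.

By (4), $\|(\Lambda_{UU})^{-1}\|\le4\Delta^2$. By the distortion bound, the empirical inverse differs from $(\Lambda_{UU})^{-1}$ by at most $4\Delta^2\eta$ in norm. For a small enough $\eta$, every $\hat K_{hi}$, including $\hat K_{h0}$, is thus at distance less than $\kappa^{-3}/2$ from $K_{hi}$.

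Finally, $K_{hi}=\sum_{j\ne0}L_{hj}L_{ji}/\sigma_j$. If $i\ne h$ is not a neighbor of $h$, every term is nonnegative. If it is a neighbor, the absence of triangles leaves only the terms $j=h$ and $j=i$, and $K_{hi}\le-\kappa^{-3}$. ∎

The exponent four is the critical dimension of the Gaussian field whose concentration matrix is the squared lattice Laplacian, known as the membrane model [19]. It is also the exact limit for our problem.

*Proposition 12:* Let $\mathcal G$ be the torus $(\mathbb Z/M\mathbb Z)^4$, with $M\ge4$ and $n+1=M^4$. Let $r_e=1$, let the $p_k(t)$ be independent standard Gaussian variables, and let $\zeta=0$, $y_0=0$. If the labels $1,\dots,n$ are assigned uniformly at random, then every estimator satisfies
$$\mathbb P[\mathrm{Err}\le n/2]\le C\,\frac{N\log\log n}{\log n},$$
where $C$ is an absolute constant.

*Proof:* The eigenvalues of $L$ are indexed by the integer vectors $\xi\in(-M/2,M/2]^4$, and are at least $16|\xi|^2/M^2$. By symmetry,
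$$|L^\dagger\mathbf 1_j|^2\le\sum_{\xi\ne0}(16|\xi|^2)^{-2}\le C\log n\qquad\text{for all }j.$$
The column $X\mathbf 1_j$ differs from $L^\dagger(\mathbf 1_j-\mathbf 1_0)$ by a constant vector.

Consider one snapshot $(y_1,\dots,y_n)$. Under any labeling, its component orthogonal to the constant vector has expected squared norm at most $Cn\log n$. The remaining component has variance at most $\|X\|^2\le n^4$. Its differential entropy is therefore at most $Cn\log\log n$. Given the labeling, the entropy is at least $-Cn$, because the nonzero eigenvalues of $X$ are at least $1/16$. Snapshots are independent given the labeling, so the mutual information satisfies $\mathcal I\le CNn\log\log n$.

Now fix a guess, and pair each label $h$ with the smallest nonzero element of $\hat{\mathcal N}(h)$, if there is one. If $\mathrm{Err}\le n/2$, at least $n/4$ distinct pairs are true lines. Since all degrees equal 8, these contain a matching of size $q=\lceil n/60\rceil$. There are at most $2^n$ ways to select such a matching from the guess. Any $q$ given disjoint pairs are all adjacent with probability at most $(8/(n-2q+1))^q\le(16/n)^q$.

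A fixed guess thus succeeds with probability at most $2^n(16/n)^{n/60}$, which is at most $e^{-cn\log n}$ for large $n$. Fano's inequality gives the claim. For bounded $n$ the claim is trivial. ∎

This torus has no triangles, and satisfies the growth bound with $D=4$.

## VII. CONCLUSIONS

In the linearized model of [1], with bounded parameters and independent demands, the number of voltage snapshots needed to identify a given fraction of a radial grid does not depend on its size. Exact recovery depends on the size only through the logarithm of the number of leaves. The first property extends to triangle-free meshed grids with growth exponent below four, and fails at four.

Our constants are large and have not been optimized, and we make no claim about the values that suffice in practice. The analysis also requires meter errors that are small compared with the voltage drop that one load produces across one line. It does not cover nonuniform inductance/resistance ratios or the nonlinear power flow equations. Two further questions are whether three snapshots already keep the expected number of errors bounded on a line, and whether the running time can be made nearly linear in $n$.
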